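\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Stability Proof for 2-D Directed Formation Control in Bipolar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the main stability theorem of Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas on 2-D formation control in bipolar coordinates. The theorem concerns single-integrator agents on an acyclic triangulated directed graph, with bounded disturbances, a leader of bounded velocity, and a desired scale that varies at a bounded rate. It states that formation errors which start within admissible decaying performance bounds never leave them, that neighbors never collide, and that the control inputs stay bounded. We write the position of each follower as a complex affine combination of the positions of its two neighbors. One differentiation then shows that each transformed error is the output of a scalar first-order lag with bounded input. Such an output is bounded, whatever the time constant. This replaces the Lyapunov analysis, the matrix estimates, and the geometric case analysis of the original proof. The controller is unchanged, and no hypothesis is added to the theorem.
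\end{abstract}

%################################################################
\section{Introduction}

\IEEEPARstart{C}{oordinate-free} formation control lets a team of agents reach a shape without a common reference frame \cite{oh2015}. When the shape is specified by distances alone, reflected configurations may satisfy the same constraints, so that convergence is usually only local \cite{anderson2008}. One remedy on directed graphs is to give each follower two variables that fix its position and can be adjusted along orthogonal directions \cite{liu2020}. Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas \cite{mehdifar2023} used the bipolar coordinates of a follower with respect to its two neighbors. By combining them with Prescribed Performance Control (PPC) \cite{bechlioulis2008}, they obtained almost global practical convergence under bounded disturbances, while the formation moves and changes its scale.

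Their main result is \cite[Theorem~2]{mehdifar2023}, which treats the followers and rests on \cite[Theorem~1]{mehdifar2023} for the secondary leader. Its proof differentiates the coordinates with respect to the positions, which gives a matrix system for the errors. A geometric argument with three cases shows that the gain matrix is positive definite. A uniform lower bound on that matrix and an upper bound on a second matrix are then used in a Lyapunov argument for ultimate boundedness.

Two later works are closely related. The 3-D extension \cite{mirzaee2024} uses Lyapunov functions and cascade arguments, for a stationary leader and without disturbances or performance bounds. The letter \cite{bautista2026} studies undirected trees through the complex logarithms of the edges. It observes that the follower law of \cite{mehdifar2023} is a gradient multiplied by the bipolar scale factor, and points out that its own convergence theorem does not apply to that law. We know of no proof of the theorem other than the original one.

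In this note, we differentiate in the opposite direction, that is, the position with respect to the coordinates. The control input is already written in the coordinate basis, so comparing coefficients gives one scalar equation for each error. The ingredients are known. The complex form of bipolar coordinates is classical \cite{morse1953}, and complex affine relations between neighbors underlie the complex Laplacian method \cite{lin2014}. The decoupling of the two errors is implicit in the observation of \cite{bautista2026}. The last-crossing argument of Lemma~\ref{lem:lag} is standard in funnel control \cite{ilchmann2002,berger2023}. Our contribution is the proof that results from combining them:

\begin{itemize}
\item Theorems 1 and 2 of \cite{mehdifar2023} follow from one change of coordinates and one scalar inequality. The only external result used is the basic existence and continuation theorem for differential equations.

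\item The induction over the followers needs only that the two neighbors have bounded velocities and never meet. No lower bound on their distance or on a control gain enters.

\item The proof covers the cases of equality in the conditions on the performance bounds, as well as unbounded desired scales. The orientation result \cite[Corollary~1]{mehdifar2023} follows in a few more lines, provided that the bearing bounds avoid the angle $\pm\pi$ and the desired scale times the desired turning rate is bounded.
\end{itemize}

%################################################################
\section{Problem Formulation}

We identify the plane with $\mathbb{C}$, denote the imaginary unit by $\iota$, and write $\langle x,y\rangle=\mathrm{Re}(\bar{x}y)$ for the Euclidean inner product. The $n$ agents obey
\begin{equation}\label{eq:dyn}
\dot p_k=u_k+\delta_k(t),\qquad k=1,\dots,n,
\end{equation}
where $u_k$ is the control input and $\delta_k$ is a bounded, piecewise continuous disturbance. Solutions are locally absolutely continuous, and equations involving derivatives hold almost everywhere. Let $p_{ji}=p_i-p_j$ and $z_{ji}=p_{ji}/|p_{ji}|$. Sensing is described by a directed graph with edge set $\mathcal{E}$, and $i$ is a \emph{neighbor} of $j$ if $(j,i)\in\mathcal{E}$.

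\begin{assump}\label{as:graph}
Agent 1 (the leader) has no neighbor. The only neighbor of agent 2 (the secondary leader) is agent 1. Each agent $k\ge3$ (a follower) has exactly two neighbors $i<j<k$, and they satisfy $(j,i)\in\mathcal{E}$.
\end{assump}

Throughout, $i<j$ are the neighbors of follower $k$. Its \emph{bipolar coordinates} are $r_k=\ln(|p_{ki}|/|p_{kj}|)$ and the counterclockwise angle $\alpha_k\in[0,2\pi)$ from $p_{ki}$ to $p_{kj}$. Equivalently,
\begin{equation}\label{eq:coord}
p_{ki}/p_{kj}=\exp(r_k-\iota\alpha_k).
\end{equation}

The desired shape is given by constants $r_k^*\in\mathbb{R}$ and $\alpha_k^*\in(0,2\pi)$. The desired scale is the distance $d^*(t)$ between agents 1 and 2. It is continuously differentiable, with bounded derivative and $\inf_t d^*(t)>0$. The formation errors are
\begin{equation}\label{eq:errors}
e_d=|p_{21}|^2-d^{*2},\quad e_{r_k}=r_k-r_k^*,\quad e_{\alpha_k}=\alpha_k-\alpha_k^*.
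\end{equation}
The objective is to keep neighbors apart and to ensure, with bounded inputs, that
\begin{equation}\label{eq:funnel}
-\underline b_h\rho_h(t)<e_h(t)<\bar b_h\rho_h(t),\qquad h\in\{d,r_k,\alpha_k\},
\end{equation}
for all $t\ge0$. Here $\underline b_h,\bar b_h>0$, and the decaying performance functions are
\begin{equation}\label{eq:rho}
\rho_h(t)=(1-\rho_{\infty,h})\exp(-l_ht)+\rho_{\infty,h},
\end{equation}
with $l_h>0$ and $0<\rho_{\infty,h}<1$. As in \cite{mehdifar2023}, the bounds are chosen so that
\begin{subequations}
\begin{gather}
\underline b_d\,\rho_d(t)\le d^*(t)^2\quad\text{for all }t\ge0,\label{eq:adm_d}\\
\underline b_{\alpha_k}\le\alpha_k^*,\qquad \bar b_{\alpha_k}\le2\pi-\alpha_k^*\quad\text{for all }k\ge3.\label{eq:adm_a}
\end{gather}
\end{subequations}
Under these conditions, \eqref{eq:funnel} implies $p_{21}\ne0$ and $0<\alpha_k<2\pi$.

%################################################################
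\section{Main Results}

We first express the position of a follower through its bipolar coordinates. We then recall the control laws of \cite{mehdifar2023}, establish their stability, and add orientation control.

\subsection{Characterization of the Followers' Positions}

In complex notation, the bipolar basis used by the controller of \cite{mehdifar2023} is
\begin{equation}\label{eq:basis}
\begin{aligned}
\widehat r_k&=\frac{\cosh r_k\cos\alpha_k-1+\iota\sinh r_k\sin\alpha_k}{\cosh r_k-\cos\alpha_k}\,z_{ji},\\
\widehat\alpha_k&=-\iota\,\widehat r_k .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:pos}
Let $p_i\ne p_j$ and $(r_k,\alpha_k)\in\mathbb{R}\times(0,2\pi)$. The unique point with these bipolar coordinates is
\begin{equation}\label{eq:pos}
p_k=\lambda_kp_i+(1-\lambda_k)p_j,\qquad \lambda_k=\frac{1}{1-\exp(r_k-\iota\alpha_k)},
\end{equation}
and $\lambda_k\notin\{0,1\}$. The vectors $\widehat r_k,\widehat\alpha_k$ are orthonormal, and with $q_k=|\lambda_k(1-\lambda_k)p_{ji}|>0$,
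\begin{equation}\label{eq:partials}
\frac{\partial p_k}{\partial r_k}=q_k\widehat r_k,\qquad
\frac{\partial p_k}{\partial\alpha_k}=q_k\widehat\alpha_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pos}.
\end{IEEEproof}

\subsection{Transformed Errors and Control Laws}

For an error satisfying \eqref{eq:funnel}, let $\tilde e_h=e_h/\rho_h$ and
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma_h&=\ln\frac{\bar b_h(\underline b_h+\tilde e_h)}{\underline b_h(\bar b_h-\tilde e_h)},\\
\xi_h&=\frac{1}{\underline b_h\rho_h+e_h}+\frac{1}{\bar b_h\rho_h-e_h}.
\end{aligned}
\end{equation}
The map $\tilde e_h\mapsto\sigma_h$ is a diffeomorphism from $(-\underline b_h,\bar b_h)$ onto $\mathbb{R}$, with derivative $\rho_h\xi_h$. Hence
\begin{equation}\label{eq:edot}
\dot e_h=\dot\sigma_h/\xi_h+\tilde e_h\dot\rho_h .
\end{equation}
Since $\rho_{\infty,h}\le\rho_h\le1$, the quantities $e_h$, $\tilde e_h$, and $1/\xi_h<\underline b_h+\bar b_h$ are bounded whenever \eqref{eq:funnel} holds. If $\sigma_h$ is bounded, then so is $\xi_h$.

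The leader applies any bounded measurable input $u_1=u_L(t)$. The other agents apply
\begin{subequations}
\begin{align}
u_2&=\xi_d\sigma_d\,p_{21},\label{eq:u2}\\
u_k&=-\xi_{r_k}\sigma_{r_k}\widehat r_k-\xi_{\alpha_k}\sigma_{\alpha_k}\widehat\alpha_k,\qquad k\ge3.\label{eq:uk}
\end{align}
\end{subequations}

\subsection{Stability Analysis}

The analysis rests on the following property of a first-order lag with an arbitrary time constant.

\begin{lemma}\label{lem:lag}
Let $y:[0,\tau)\to\mathbb{R}$ be locally absolutely continuous and satisfy $\theta\dot y=-y+\nu$, where $\theta(t)>0$. If $\nu$ is bounded, then $|y|\le M\coloneqq\max\{|y(0)|,\sup|\nu|\}$.
\end{lemma}
\begin{IEEEproof}
Suppose that $y(t_1)>M$, and let $t_0<t_1$ be the last earlier time at which $y=M$. Then $\dot y<0$ on $(t_0,t_1)$, so $y(t_1)<M$, a contradiction. The same applies to $-y$.
\end{IEEEproof}

We also use the standard existence and continuation theorem \cite[Sec.~I.5]{hale1980}. Let $\Omega$ be relatively open in $[0,\infty)\times\mathbb{C}$. Let $F:\Omega\to\mathbb{C}$ be locally bounded, measurable in $t$, and locally Lipschitz in $p$, locally uniformly in $t$. Then $\dot p=F(t,p)$ has a unique maximal solution, on an interval $[0,\tau)$, from each $(0,p(0))\in\Omega$. If $\tau<\infty$, its graph is contained in no compact subset of $\Omega$.

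We apply this theorem to one agent $k$ at a time, with the trajectories of the earlier agents given. The domain $\Omega_k$ consists of the pairs $(t,p_k)$ at which agent $k$ is distinct from its neighbors and its errors satisfy \eqref{eq:funnel}. It is open, and the input is a smooth function of the positions there, because $\alpha_k\neq0$ on it. Thus \eqref{eq:funnel} holds on $[0,\tau)$ by definition, and the task is to bound the transformed errors.

\begin{theorem}\label{th:two}
Consider agents 1 and 2 with dynamics \eqref{eq:dyn}, a bounded input $u_L$, and the law \eqref{eq:u2}. Let \eqref{eq:adm_d} hold, and let $e_d$ satisfy \eqref{eq:funnel} at $t=0$. Then the closed loop has a unique solution on $[0,\infty)$, and $e_d$ satisfies \eqref{eq:funnel} for all $t\ge0$. The signals $\sigma_d$, $\xi_d$, $u_2$, and $\dot p_2$ are bounded, and $|p_{21}|/d^*$ lies between two positive constants.
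\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:two}. The error $\sigma_d$ obeys a lag equation, whose input is bounded because \eqref{eq:adm_d} gives $\xi_d|p_{21}|^2>1$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Consider $n$ agents with dynamics \eqref{eq:dyn} under Assumption~\ref{as:graph}, and let the followers apply \eqref{eq:uk} with bounds satisfying \eqref{eq:adm_a}. Suppose that $p_1$ and $p_2$ are defined on $[0,\infty)$, have bounded velocities, and never coincide, as Theorem~\ref{th:two} ensures. Suppose also that every follower starts distinct from its neighbors, with $e_{r_k}$ and $e_{\alpha_k}$ satisfying \eqref{eq:funnel} at $t=0$. Then the followers' closed loop has a unique solution on $[0,\infty)$, and for all $k\ge3$ and $h\in\{r_k,\alpha_k\}$:
\begin{enumerate}
\item $e_h$ satisfies \eqref{eq:funnel} for all $t\ge0$;
\item $\sigma_h$, $\xi_h$, $u_k$, and $\dot p_k$ are bounded;
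\item $|p_{ki}|/|p_{21}|$ and $|p_{kj}|/|p_{21}|$ lie between two positive constants, so that neighbors never collide.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}. Differentiating \eqref{eq:pos} gives a lag equation for each transformed error, and the claim follows by induction on $k$.
\end{IEEEproof}

\begin{remark}
These statements contain the boundedness of all closed-loop signals asserted in \cite{mehdifar2023}. Together they make every edge length comparable to $d^*$. The relative positions are therefore bounded exactly when $d^*$ is bounded, which the proof in \cite{mehdifar2023} takes for granted. The absolute positions are then bounded exactly when the leader's position is.
\end{remark}

\begin{remark}
The gain matrix studied in \cite[Appendix~E]{mehdifar2023} is the Jacobian of $(r_k,\alpha_k)$ with respect to $p_k$, multiplied by the matrix with columns $\widehat r_k$ and $\widehat\alpha_k$. By \eqref{eq:partials}, it is simply $q_k^{-1}I$. Our proof does not need to form this matrix, nor to compute the derivative of the angle as in \cite[Appendix~D]{mehdifar2023}.
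\end{remark}

\subsection{Formation Control with Orientation Adjustment}

Let $\beta\in(-\pi,\pi]$ be the argument of $p_{21}$, and let $e_\beta=\beta-\beta^*(t)$, where $\beta^*$ is continuously differentiable. Define $\rho_\beta$, $\sigma_\beta$, and $\xi_\beta$ by \eqref{eq:rho} and \eqref{eq:sigma}, with bounds that keep $\beta$ in $(-\pi,\pi)$:\footnote{The first inequality is printed with the opposite sign in \cite{mehdifar2023}, although it has the same purpose there.}
\begin{equation}\label{eq:adm_b}
\underline b_\beta\rho_\beta\le\pi+\beta^*,\qquad \bar b_\beta\rho_\beta\le\pi-\beta^*\qquad\text{for all }t\ge0.
\end{equation}
The extended law of \cite{mehdifar2023} is
\begin{equation}\label{eq:u2ext}
u_2=\xi_d\sigma_d\,p_{21}+\iota\,\xi_\beta\sigma_\beta\,z_{21}.
\end{equation}

\begin{corollary}
In addition to the hypotheses of Theorem~\ref{th:two}, let \eqref{eq:adm_b} hold and let $e_\beta$ satisfy \eqref{eq:funnel} at $t=0$. Assume that $d^*\dot\beta^*$ is bounded, as it is when $d^*$ and $\dot\beta^*$ are. Then the conclusions of Theorem~\ref{th:two} hold under \eqref{eq:u2ext}. Moreover, $e_\beta$ satisfies \eqref{eq:funnel} for all $t\ge0$, and $\sigma_\beta$ and $\xi_\beta$ are bounded.
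\end{corollary}
\begin{IEEEproof}
Add the bounds on $e_\beta$ to the definition of $\Omega_2$. The new term in \eqref{eq:u2ext} is orthogonal to $p_{21}$, so it does not enter $\dot e_d$. The estimates of Appendix~\ref{app:two} for $\sigma_d$, $D=|p_{21}|$, and $\xi_d\sigma_dp_{21}$ therefore remain valid. With $\Lambda=\dot p_1-\delta_2$, we have $D\dot\beta=\langle\iota z_{21},\Lambda\rangle-\xi_\beta\sigma_\beta$, and \eqref{eq:edot} gives
\[
\frac{D}{\xi_\beta^2}\,\dot\sigma_\beta=-\sigma_\beta+\frac{\langle\iota z_{21},\Lambda\rangle-D\dot\beta^*-D\tilde e_\beta\dot\rho_\beta}{\xi_\beta}.
\]
The last term is bounded, because $D=O(d^*)$, $d^*=O(1+t)$, and $\dot\rho_\beta$ decays exponentially. By Lemma~\ref{lem:lag}, $\sigma_\beta$ is bounded, and hence so are $\xi_\beta$ and $u_2$. Bounds on $t$, $\sigma_d$, and $\sigma_\beta$ define a compact subset of $\Omega_2$, so the solution is global.
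\end{IEEEproof}

%################################################################
\section{Conclusions}

We have reproved the stability theorems of \cite{mehdifar2023} for the same control laws and under the same hypotheses. Once the position of a follower is written in terms of its bipolar coordinates, the motion of its neighbors acts as one more bounded disturbance, and each transformed error obeys a scalar first-order lag. It would be interesting to see whether the same argument gives performance guarantees for the bispherical coordinates of \cite{mirzaee2024}, whose frame also depends on a third neighbor.

%################################################################
\appendices

\section{Proof of Lemma \ref{lem:pos}}\label{app:pos}

Let $w=r_k-\iota\alpha_k$, so that $\exp w\notin\{0,1\}$. Equation \eqref{eq:coord} reads $p_i-p_k=(p_j-p_k)\exp w$. Solving for $p_k$ gives \eqref{eq:pos}, that is, $p_k=p_j+\lambda_kp_{ji}$. Moreover,
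\[
\frac{\mathrm{d}\lambda_k}{\mathrm{d}w}=\lambda_k(\lambda_k-1)=\frac{1}{2(\cosh w-1)}.
\]
The numerator in \eqref{eq:basis} is the complex conjugate of $\cosh w-1$. The denominator is its modulus, since
\[
|\cosh w-1|=\frac{|1-\exp w|^2}{2\exp r_k}=\cosh r_k-\cos\alpha_k .
\]
Hence $\widehat r_k$ is the unit vector in the direction of $\partial p_k/\partial w=\lambda_k(\lambda_k-1)p_{ji}$, whose modulus is $q_k$. As $\partial w/\partial r_k=1$ and $\partial w/\partial\alpha_k=-\iota$, we obtain \eqref{eq:partials}.

\section{Proof of Theorem \ref{th:two}}\label{app:two}

Work on the maximal interval $[0,\tau)$, drop the index $d$, and let $D=|p_{21}|$. We have $\dot p_{21}=\Lambda-\xi\sigma p_{21}$, where $\Lambda=\dot p_1-\delta_2$ is bounded. Differentiating $e=D^2-d^{*2}$ and using \eqref{eq:edot} gives
\begin{equation}\label{eq:lag2}
\begin{gathered}
\theta\dot\sigma=-\sigma+\nu,\qquad \theta=\frac{1}{2\xi^2D^2},\\
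\nu=\frac{\langle p_{21},\Lambda\rangle-d^*\dot d^*-\tilde e\dot\rho/2}{\xi D^2}.
\end{gathered}
\end{equation}
By \eqref{eq:adm_d} and \eqref{eq:sigma}, $D^2\ge\underline b\rho+e>1/\xi$. Therefore both $\theta<1/(2\xi)$ and
\begin{equation}\label{eq:key}
\frac{d^{*2}}{\xi D^2}=\frac{D^2-e}{\xi D^2}\le\frac1\xi+|e|
\end{equation}
are bounded. Since $e$ is bounded and $\inf d^*>0$, we have $D=O(d^*)$, so the numerator of $\nu$ is $O(d^*)$. By \eqref{eq:key}, $d^*\nu$ is bounded, and hence so is $\nu$.

Lemma~\ref{lem:lag} now bounds $\sigma$, and thus $\xi$. Then \eqref{eq:key} bounds $d^*/D$. Bounds on $t$ and $\sigma$ define a compact subset of $\Omega_2$, so $\tau=\infty$.

It remains to bound $|u_2|=\xi|\sigma|D=O(d^*|\sigma|)$, which is immediate if $d^*$ is bounded. In general, \eqref{eq:lag2} shows that $y=d^*\sigma$ satisfies $\theta\dot y=-y+(d^*\nu+\theta\dot d^*\sigma)$. The term in parentheses is bounded, so Lemma~\ref{lem:lag} bounds $y$. Hence $u_2$ and $\dot p_2$ are bounded.

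\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $k\ge3$, and assume the claim for all earlier followers. Since $(j,i)\in\mathcal{E}$, the neighbors of $k$ have bounded velocities on $[0,\infty)$ and never meet. In particular, $|p_{ji}|=O(1+t)$. Let $[0,\tau)$ be the maximal interval of agent $k$.

On this interval, $(r_k,\alpha_k)$ stays in a compact subset of $\mathbb{R}\times(0,2\pi)$. Indeed, fix $t_0\in(0,\tau)$. Up to time $t_0$ this holds by continuity. After $t_0$ it follows from \eqref{eq:funnel} and \eqref{eq:adm_a}, because $\rho_{\alpha_k}(t)\le\rho_{\alpha_k}(t_0)<1$. Consequently, $|\lambda_k|$ and $|1-\lambda_k|$ lie between two positive constants, and $q_k=O(1+t)$.

Differentiating \eqref{eq:pos} in time and using \eqref{eq:partials} gives
\[
\dot p_k=\lambda_k\dot p_i+(1-\lambda_k)\dot p_j+q_k\big(\dot r_k\widehat r_k+\dot\alpha_k\widehat\alpha_k\big).
\]
On the other hand, $\dot p_k=u_k+\delta_k$, with $u_k$ given by \eqref{eq:uk}. Comparing components in the orthonormal basis $\widehat r_k,\widehat\alpha_k$ yields
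\[
q_k\dot e_h=-\xi_h\sigma_h+\langle\widehat h,\Delta_k\rangle,\qquad h\in\{r_k,\alpha_k\},
\]
where $\Delta_k=\delta_k-\lambda_k\dot p_i-(1-\lambda_k)\dot p_j$ is bounded. By \eqref{eq:edot}, this is
\begin{equation}\label{eq:lagk}
\frac{q_k}{\xi_h^2}\,\dot\sigma_h=-\sigma_h+\frac{\langle\widehat h,\Delta_k\rangle-q_k\tilde e_h\dot\rho_h}{\xi_h}.
\end{equation}
The last term is bounded, because $1/\xi_h$ and $\tilde e_h$ are bounded and $\dot\rho_h$ decays exponentially. By Lemma~\ref{lem:lag}, both transformed errors are bounded, and hence so are $\xi_h$, $u_k$, and $\dot p_k$.

Through \eqref{eq:sigma} and \eqref{eq:pos}, the pair $(t,p_k)$ is a continuous $\Omega_k$-valued function of $(t,\sigma_{r_k},\sigma_{\alpha_k})\in[0,\infty)\times\mathbb{R}^2$. If $\tau$ were finite, the graph of the solution would thus lie in a compact subset of $\Omega_k$. Hence $\tau=\infty$, which proves 1) and 2).

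Finally, $p_{ki}=(1-\lambda_k)p_{ji}$ and $p_{kj}=-\lambda_kp_{ji}$. Either $(j,i)=(2,1)$, or 3) is already known for the edge $(j,i)$. In both cases 3) follows for agent $k$, which completes the induction.

%################################################################
\end{document}
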